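# Near-Tight Worst-Case Trade-off Between Rounds and Data Offloading for First-Order Nonconvex Federated Learning with Caching Edge Servers

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how much data offloading can accelerate blockchain-based federated learning (BFL), up to a polylogarithmic factor. We consider $N$ mobile devices (MDs) with $\beta$-smooth nonconvex losses and initial optimality gap at most $\Delta$. The dimension and the data heterogeneity are unrestricted. Over $K$ rounds, at most $V$ MDs offload their datasets to edge servers (ESs). The ESs may keep these datasets and query them in every later round, under any query budget that does not depend on the dimension. For $N\ge1024(V+1)$, we prove that every randomized first-order algorithm has worst-case expected squared gradient norm
$$\Omega\!\left(\frac{\beta\Delta}{(K+\sqrt{KV})\log^7(V+2)}\right).$$
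For $K\ge2$, a standard method that discards each offloaded dataset after two gradient evaluations attains $O(\beta\Delta/(K+\sqrt{KV}))$. Caching therefore gives at most a polylogarithmic worst-case gain. For large $N$ and fixed costs per round and per transfer, we also obtain the optimal latency up to a polylogarithmic factor. The proof constructs fixed smooth losses that trace the datasets an algorithm uses and then make those datasets uninformative.

## I. Introduction

A global round of federated learning (FL) is expensive when it ends with server consensus and the mining of a block. Nguyen, Hosseinalipour, Love, Pathirana and Brinton [1] studied such a BFL system, in which each MD either trains locally or offloads its dataset to an ES. They proved an $O(1/\sqrt K)$ bound on the average squared gradient norm and optimized latency under a constraint on this quantity. With one full-batch step per round, exact consensus and static data, their theorem gives $O(\beta\Delta/K)$.

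Offloading serves to relieve slow devices in [1], but it can also save rounds. An ES holding a random sample of datasets can imitate several steps on the global loss before the next block. Since storage is cheap, it is tempting to collect one large sample and reuse it in every round. We show that in the worst case such reuse is almost worthless.

### A. Related Works

*1) Communication-Efficient FL:* A fixed sample can precondition every round of a convex problem, with guarantees that depend on the dimension or the model structure [2], [3]. Lee et al. [4] give upper and lower round bounds for convex problems with additional sampled data. For nonconvex FL without offloading, Patel et al. [5] prove round lower bounds for zero-respecting algorithms. Jiang et al. [6] give upper bounds when different forms of client access have different costs.

*2) Oracle Lower Bounds:* Carmon et al. [7] established the complexity of finding stationary points, and Arjevani et al. [8] treated stochastic gradients. The closest result to ours is by Peng, Tang and Jia [9]. They show that reaching squared gradient norm $\epsilon$ on a sum of $N$ individually smooth functions requires $\Omega(\sqrt N\beta\Delta/\epsilon)$ gradient evaluations. These bounds charge every access to a sample, so they do not limit the free reuse of stored data. We use chains and random rotations as in [7], [8], [10]. As in [9], each device carries a weak signal under large noise.

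*3) Adaptive Data Analysis:* The idea of identifying the users who supplied information and then cutting them off comes from dynamic traitor tracing [11]. It also underlies the hardness of adaptive data analysis [12], [13]. In those works the adversary is interactive and keeps its own memory. Losses that encode a sample in the iterate have been used against particular gradient methods in convex optimization [14].

**Table I. Comparison with related lower bounds.**

| Work | Losses | Algorithms | Resource counted |
|---|---|---|---|
| [4] | convex | restricted class | rounds |
| [5] | nonconvex | zero-respecting | rounds, no offloading |
| [8], [9] | nonconvex | randomized | every oracle access |
| This paper | nonconvex | randomized | rounds and distinct offloaded datasets |

### B. Motivations and Key Contributions

Two obstacles separate these works from a bound for caching ESs.

- Hiding every step from all $V$ stored datasets calls for noise of order $\sqrt V$ at every step. This suggests only the weaker bound $\beta\Delta/(K\sqrt V)$.
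- A tracing adversary needs memory. A loss function is fixed in advance, and its gradients may expose the tracing mechanism.

The contributions of this paper are as follows.

1. For $N\ge1024(V+1)$, we prove a lower bound for all randomized first-order algorithms that is tight up to $O(\log^7(V+2))$ when $K\ge2$. The bound is worst-case over dimensions and heterogeneity levels.
2. For large $N$ and a linear cost model, we deduce the optimal latency up to a polylogarithmic factor.
3. We realize adaptive tracing inside fixed smooth functions, without creating stationary points along the way.

### C. Paper Organization

Section II gives the model and the convergence bounds. Section III treats latency, Section IV constructs the hard instance, and Section V concludes. Proofs are in the appendices.

Norms are Euclidean, $x_+$ is the coordinatewise positive part, and $[P]=\{1,\dots,P\}$. The constants $c$, $C$ and those hidden in $O(\cdot)$ are universal.

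## II. System Model

### A. Overall System Architecture

We merge all ESs into one party, the *edge*. This grants them perfect, instantaneous consensus and can only strengthen a lower bound. MD $n$ has a loss $F_n:\mathbb R^d\to\mathbb R$, and a query to $F_n$ at $w$ returns $F_n(w)$ and $\nabla F_n(w)$.

**Definition 1** ($(K,V)$-Algorithm). A $(K,V)$-algorithm is specified for every dimension $d$, uses a shared random seed, and runs for $K$ rounds under the following rules.

1. *Offloading:* The edge may request any MD's dataset at any time and keep it permanently. It requests at most $V$ datasets in total.
2. *Processing:* In each round, every party makes at most $Q$ adaptive queries at arbitrary points. MD $n$ queries $F_n$, and the edge queries the losses of the datasets it holds. The finite number $Q$ is arbitrary but independent of $d$.
3. *Block generation:* At the end of each round, all queries and answers become known to all parties.

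The output $\widehat w$ is any measurable function of the seed and the transcript.

The training procedure of [1], run on static data with exact gradients and at most $V$ offloading MDs, is such an algorithm. Its averaged criterion corresponds to returning a uniformly random iterate.

### B. Federated Learning Model

The global loss is $F=\frac1N\sum_nF_n$.

**Assumption 1** (Smoothness and Initial Gap). Each $\nabla F_n$ is $\beta$-Lipschitz, and $F(0)-\inf F\le\Delta$.

### C. Convergence Limits of Model Training

**Theorem 1** (Lower Bound with Caching). *Let $K\ge1$, $V\ge0$ and $N\ge1024(V+1)$. For every $(K,V)$-algorithm there are a dimension $d$ and losses satisfying Assumption 1 such that*
$$\mathbb E\|\nabla F(\widehat w)\|^2\ge\frac{c\,\beta\Delta}{(K+\sqrt{KV})\log^7(V+2)}.\tag{1}$$

*Proof.* See Appendix A. ∎

The matching upper bound is a direct application of the SARAH/SPIDER estimator [15], [16].

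**Proposition 1** (Upper Bound without Caching). *Let $K\ge2$ and $V\ge0$. There is a $(K,V)$-algorithm that, under Assumption 1, satisfies*
$$\mathbb E\|\nabla F(\widehat w)\|^2\le\frac{24\beta\Delta}{K+\sqrt{KV}}.$$
*It uses one ES, makes at most $3V/K$ transfers per round, and evaluates two gradients at the ES per transfer.*

*Proof.* See Appendix B. ∎

Thus, while $V\le K$, the rate $\beta\Delta/K$ obtained from [1] cannot be improved by more than a polylogarithmic factor. This covers a uniformly random cache of $V$ datasets that is used for at least $V$ rounds. In contrast, drawing that many fresh datasets in every round gains a factor of order $\sqrt V$.

Some condition on $V/N$ is necessary, since an edge holding all the data can finish in one round. The hard instances satisfy the dissimilarity condition [1, Assumption 3] with $\zeta_1=1$ and a finite $\zeta_2$, but we do not prescribe the value of $\zeta_2$.

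## III. System Latency Model

The objective in [1] adds the offloading delays of the MDs to the training, consensus and mining delays. We abstract it by a fixed cost $\tau_r>0$ per round and $\tau_o>0$ per transfer, so a $(K,V)$-algorithm has latency $\tau_rK+\tau_oV$. Let $T^\star(\epsilon)$ be the least latency that guarantees $\mathbb E\|\nabla F(\widehat w)\|^2\le\epsilon$ under Assumption 1 with $K\ge1$.

**Corollary 1** (Optimal Latency). *Let $Y=\beta\Delta/\epsilon\ge2$, $N\ge2048Y^2$ and $\bar\tau=\min\{\tau_r,\sqrt{\tau_r\tau_o}\}$. Then*
$$c\left(\tau_r+\frac{\bar\tau Y}{\log^7Y}\right)\le T^\star(\epsilon)\le C(\tau_r+\bar\tau Y).$$

*Proof.* See Appendix C. ∎

When blocks are more expensive than transfers, the effective cost of a gradient step is therefore the geometric mean of the two costs.

## IV. Design of the Hard Instance

The instance is a tree of *cells*. Each exit of a cell is labelled by a set of about $b$ device types, where $b$ is of order $1+V/K$. Without a further round, the edge can reach an exit only if it holds every type in the label. Those types are then *retired* in the following cells of that branch, where they carry no signal.

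We express what a party can reach through the following notion. A subspace $\mathcal W$ is *invariant* for a function $h$ if $\nabla h(x)\in\mathcal W$ for all $x\in\mathcal W$.

### A. Parameter Settings

Split the MDs as evenly as possible into $P=1024(V+1)$ types. MDs of one type have the same loss, and type $i$ contains a fraction $\pi_i\ge1/(2P)$ of the MDs. Let $b$ be the least power of $4$ with $b\ge\max\{256,V/K\}$, so that $P\ge4b$. Set
$$\delta=b^{-1/2},\quad J=\log_4b,\quad\delta_j=2^j\delta,\quad L=\lceil(1600\log P)^2\rceil,\quad B=50\sqrt L,\quad\eta=\tfrac1{3000}.$$
Put $\lambda_1=\delta/(16B^2)$ and $\gamma=(1+P\lambda_1^2)^{1/L}$. For $1\le t\le L+1$ define
$$\omega_t=\sqrt{\gamma^{L+1-t}/P},\qquad\lambda_t=\sqrt{\omega_t^2-1/P},\qquad A_t\theta=(\lambda_t\mathbf 1^\top\theta,\ \theta)\in\mathbb R\times\mathbb R^P.$$
Then $\delta_J=1$, $\lambda_{L+1}=0$ and $\lambda_t\le\omega_t\le\delta$. We also have $\log\gamma\le(\log P)/L\le1/(32B)$ and
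$$\|A_t\theta\|^2=\big(\|\theta\|^2-(\mathbf 1^\top\theta)^2/P\big)+\omega_t^2(\mathbf 1^\top\theta)^2.$$
It follows that
$$\gamma-1\le\frac1{16B},\qquad\omega_t|\mathbf 1^\top\theta|\le\|A_t\theta\|,\qquad\gamma^{-1/2}\|A_t\theta\|\le\|A_{t+1}\theta\|\le\|A_t\theta\|.\tag{2}$$
Fix a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,\frac12]$, $\chi=0$ on $[1,\infty)$ and $|\chi'|\le4$.

### B. Cell Design

A *label* is a pair $(R,\pm)$ with $R\subseteq[P]$ and $b/8\le|R|\le2b$. A cell has variables
$$X=(x_1,\dots,x_{L+1},s_0,\dots,s_J),$$
where $x_t=(z_t,y_t)\in\mathbb R\times\mathbb R^P$ and each $s_j$ has one coordinate per label. We use three kinds of terms.

*1) Tracing:* These terms gradually convert progress in the common coordinate $z$ into mass on individual types. For $1\le t\le L$, let
$$\psi_t=\max_{\theta\in[0,\delta]^P,\ \|A_t\theta\|\le1}\Big\{\langle A_t\theta,x_t\rangle+\langle A_{t+1}\theta,x_{t+1}\rangle-\frac{\omega_t}8\mathbf 1^\top\theta-\frac12\|A_t\theta\|^2\Big\}.$$

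*2) Recording:* This term converts mass on many types into mass on labels. Define a unit vector indexed by all $R\subseteq[P]$ by
$$\Psi(y)_R=\prod_{i\in R}\frac{y_i}{\sqrt{\delta^2+y_i^2}}\ \prod_{i\notin R}\frac{\delta}{\sqrt{\delta^2+y_i^2}}.$$
Let $\widetilde\Psi(y)$ have entry $\pm\Psi(y)_R$ at the label $(R,\pm)$, and set
$$\varphi=\eta\,\chi\big(\|s_0\|/(8\delta)\big)\,\langle s_0,\widetilde\Psi(y_{L+1})\rangle.$$

*3) Amplification:* These terms enlarge the record from scale $\delta$ to scale $1$. For $0\le j<J$, let
$$\vartheta_j=\max_{u\ge0,\ \|u\|\le1}\Big\{\langle u,s_j+\tfrac12s_{j+1}\rangle-\frac{\eta\delta_j}4\|u\|^2\Big\}.$$

Let $\mathcal D\subseteq[P]$ be a set of retired types with $|\mathcal D|\le P/2$. Let $\theta_0$ be zero on $\mathcal D$ and equal to a positive constant elsewhere, normalized by $\|A_1\theta_0\|=1$. Its entries are at most $\sqrt{2/P}\le\delta$. With $\mathbf e_i$ the $i$th unit vector, define
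$$G_{\mathcal D,i}(X)=\chi\Big(\frac{\|X\|}B\Big)\Big[\frac{\theta_{0,i}}{\pi_i}\langle A_1\mathbf e_i,x_1\rangle+\sum_t\psi_t+\varphi+\sum_j\vartheta_j\Big],\tag{3}$$
$$G_{\mathcal D}=\sum_i\pi_iG_{\mathcal D,i},\qquad q(X)=\sum_{t=1}^{L+1}\frac{\|x_t\|^2}2+\sum_{j=0}^J\frac{\|s_j\|^2}{2\delta_j}.$$
For $S\subseteq[P]$, let $\mathcal X(S)$ be the subspace in which each $x_t$ equals $A_t\alpha_t$ for some $\alpha_t$ supported on $S$, and each $s_j$ is supported on labels with $R\subseteq S$.

**Lemma 1** (Cell Properties).

1. *$G_{\mathcal D,i}$ vanishes at $0$ and for $\|X\|\ge B$, and its gradient is $O(B\sqrt b)$-Lipschitz. Moreover, $|G_{\mathcal D}|\le200L$ and $\|\nabla G_{\mathcal D}\|\le20\sqrt L$.*
2. *$\mathcal X(S)$ is invariant for $G_{\mathcal D,i}$ whenever $i\in S\cup\mathcal D$.*
3. *Suppose $\nabla q(X)=\nabla G_{\mathcal D}(X)+f+e$, where $f\ge0$ is supported on the block $s_J$ and $\|e\|\le\eta/8$. Then $\|(s_J)_+\|\ge1/3$.*

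*Proof.* See Appendix A-A. ∎

### C. Tree Design

Let $T=11K$ and $\ell=\lfloor P/(4b)\rfloor$. A *node* $v$ is a sequence of labels of length $|v|\le T$. Let $\mathcal D_v$ be the union of the sets in the last $\min\{\ell,|v|\}$ labels of $v$. Then $|\mathcal D_v|\le P/2$.

Every node $v$ with $|v|<T$ has its own cell variables $X_v$. The coordinates of its block $s_J$ correspond to its children $v'$, and we denote them by $r_{v'}$. Write $r^{(t)}=(r_v)_{|v|=t}$ and
$$\sigma_t=\sqrt{\tfrac1{64}+\|r^{(t)}_+\|^2},\qquad\rho_v=r_v/\sigma_{|v|},\qquad\rho_{\rm root}=1.$$
For a function $G$, let $\widehat G(\rho,X)=\rho^2G(X/\rho)$ if $\rho>0$, and $\widehat G(\rho,X)=0$ otherwise. On $\mathbf X=(X_v)_v$ define
$$h_i(\mathbf X)=\sum_{|v|<T}\big[q(X_v)-\widehat G_{\mathcal D_v,i}(\rho_v,X_v)\big]-2^{15}L\sum_{t=1}^T\big(\sigma_t-\tfrac18\big),\qquad h=\sum_i\pi_ih_i.$$

**Lemma 2** (Tree Properties). *Each $\nabla h_i$ is $O(L^{3/2}\sqrt b)$-Lipschitz, $h(0)=0$, and $\inf h\ge-O(KL^2)$. For some finite $H$, we have $\langle\nabla h(\mathbf X),\mathbf X\rangle\ge\|\mathbf X\|^2-H\|\mathbf X\|$. If $r^{(T)}=0$, then $\|\nabla h(\mathbf X)\|\ge\eta/16$.*

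*Proof.* See Appendix A-B. ∎

**Lemma 3** (Progress per Round). *For each $S\subseteq[P]$ with $|S|\le V$, there are subspaces $\mathcal E_0\subseteq\dots\subseteq\mathcal E_K$ with the following properties.*

1. *Each $\mathcal E_k$ is invariant for every $h_i$ with $i\in S$.*
2. *For all $k\in[K]$ and $i\in[P]$, some subspace $\mathcal W_{k,i}$ with $\mathcal E_{k-1}\subseteq\mathcal W_{k,i}\subseteq\mathcal E_k$ is invariant for $h_i$.*
3. *$r^{(T)}=0$ on $\mathcal E_K$.*

*Proof.* See Appendix A-C. ∎

## V. Conclusion

For $K\ge2$ and $N\ge1024(V+1)$, the dimension-free worst-case rate of first-order nonconvex FL with offloading is $\beta\Delta/(K+\sqrt{KV})$ up to $O(\log^7(V+2))$, whether or not the ESs cache data. The construction needs a very large dimension and does not rule out benefits from caching on structured models. We leave open the removal of the logarithmic factor and the trade-off under a prescribed dimension or dissimilarity level.

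## Appendix A: Proof of Theorem 1

### A. Proof of Lemma 1

Let $\theta_t$ and $u_j$ be the unique maximizers in $\psi_t$ and $\vartheta_j$. Then
$$\nabla\psi_t=(A_t\theta_t,A_{t+1}\theta_t),\qquad\nabla\vartheta_j=(u_j,u_j/2).$$
Since $\theta=0$ satisfies the ball constraint strictly, the KKT conditions give a number $\nu\ge1$ such that
$$\theta_{t,i}=\min\{\delta,(a_i+\mu)_+/\nu\},\tag{4}$$
where
$$a=y_t+y_{t+1},\qquad\mu=\lambda_tz_t+\lambda_{t+1}z_{t+1}-\omega_t/8-\nu\lambda_t^2\mathbf 1^\top\theta_t.$$
If $\|A_t\theta_t\|<1$, then $\nu=1$. Writing $\hat s_j=s_j/\delta_j$, we also have
$$u_j=\frac{(\hat s_j+\hat s_{j+1})_+}{\max\{\eta/2,\ \|(\hat s_j+\hat s_{j+1})_+\|\}}.\tag{5}$$

*Part 1.* By strong concavity and (2), $\nabla\psi_t$ is $2$-Lipschitz. Likewise, $\nabla\vartheta_j$ is $O(1/\delta)$-Lipschitz.

The vector $\Psi(y)$ is the tensor product of the vectors $(\cos\phi_i,\sin\phi_i)$, where $\phi_i=\arctan(y_i/\delta)$. As functions of the angles, $\Psi$, the $\partial_i\Psi$ and the $\partial_i\partial_{i'}\Psi$ with $i<i'$ form an orthonormal family, and $\partial_i^2\Psi=-\Psi$. The first and second derivatives in the angles therefore have norms at most $1$ and $\sqrt3$. In the variable $y$ this gives $\|D\Psi\|\le1/\delta$ and $\|D^2\Psi\|\le3/\delta^2$. Since $\varphi$ vanishes for $\|s_0\|\ge8\delta$, its gradient is $O(1/\delta)$-Lipschitz, and
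$$\|\nabla_y\varphi\|\le8\sqrt2\,\eta,\qquad\|\nabla_{s_0}\varphi\|\le5\sqrt2\,\eta,\qquad\|\nabla\varphi\|\le1/200.\tag{6}$$

In the average of the brackets in (3), the linear term is $\langle A_1\theta_0,x_1\rangle$. This average vanishes at $0$, and its gradient has norm at most $2$ in each block. It is therefore Lipschitz with constant $2\sqrt{L+J+2}\le4\sqrt L$. The product rule gives $|G_{\mathcal D}|\le4\sqrt LB=200L$ and $\|\nabla G_{\mathcal D}\|\le20\sqrt L$.

For a single type, (2) gives
$$\theta_{0,i}/\pi_i\le4\cdot\mathbf 1^\top\theta_0\le4/\omega_1\le64B^2\sqrt b.$$
After multiplication by the cutoff, the linear term thus has an $O(B\sqrt b)$-Lipschitz gradient. Each block occurs in at most two of the other terms, so these contribute $O(\sqrt b)$.

*Part 2.* Let $X\in\mathcal X(S)$. We may assume $\|X\|\le B$, since the gradient is zero otherwise. The gradient of the cutoff is a multiple of $X$. The linear term is zero if $i\in\mathcal D$, and its gradient lies in $\mathcal X(S)$ if $i\in S$. By (5), each $u_j$ is supported on labels with $R\subseteq S$.

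Since $y_{L+1}$ is supported on $S$, the vector $\widetilde\Psi(y_{L+1})$ is supported on these labels too. For $R\subseteq S$ and $i'\notin S$, the function $\Psi_R$ is even in $y_{i'}$, so its derivative at $y_{i'}=0$ vanishes. As $\lambda_{L+1}=0$, it follows that $\nabla\varphi\in\mathcal X(S)$.

It remains to show that $\theta_t$ is supported on $S$. By (4), it suffices to prove $\mu\le0$. Write $x_t=A_t\alpha$ and $x_{t+1}=A_{t+1}\alpha'$, so that $a=\alpha+\alpha'$ and $\|a\|\le2B$. If $\mu>0$, then for every $i'$,
$$\nu\theta_{t,i'}\ge\min\{a_{i'},\delta\}\ge a_{i'}-a_{i'}^2/(4\delta).$$
Summing gives $\nu\mathbf 1^\top\theta_t\ge\mathbf 1^\top a-B^2/\delta$. We now use (2), the identity $\lambda_t^2-\lambda_{t+1}^2=(\gamma-1)\omega_{t+1}^2$, and $\lambda_t^2\le\lambda_1\omega_t$:
$$\mu\le(\lambda_{t+1}^2-\lambda_t^2)\mathbf 1^\top\alpha'+\frac{\lambda_t^2B^2}\delta-\frac{\omega_t}8\le\frac{\omega_t}{16}+\frac{\omega_t}{16}-\frac{\omega_t}8=0.$$
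This contradicts $\mu>0$.

*Part 3.* Suppose that $\|(s_J)_+\|<1/3$. Since $\delta_j\le1$ and $f\ge0$, the hypothesis gives
$$\|X\|\le20\sqrt L+\eta/8+1/3<B/2.$$
The outer cutoff therefore equals $1$ near $X$. Put $\theta_{L+1}=0$ and absorb $\nabla_y\varphi$ into the error using (6). Then
$$x_t=A_t(\theta_{t-1}+\theta_t)+\xi_t\quad(1\le t\le L+1),\qquad\sum_t\|\xi_t\|^2\le10^{-4}.$$
Let $\bar\xi_t$ be the $y$-part of $\xi_t+\xi_{t+1}$, so that $\sum_t\|\bar\xi_t\|^2\le4\cdot10^{-4}$.

*Step 1: $\|\theta_L\|\ge2/3$.* Call $t$ *full* if $t=0$ or $\|A_t\theta_t\|=1$. For a full $t$, (2) gives $\|A_{t+1}\theta_t\|\ge\gamma^{-1/2}\ge0.97$.

Suppose $t$ is not full, and let $Z_t=\{i:\theta_{t,i}=\delta\}$. Then $|Z_t|\le b$ and $\nu=1$. Substituting for $z_t$ and $z_{t+1}$ gives
$$\mu\ge\lambda_t^2\mathbf 1^\top\theta_{t-1}-(\tfrac18+\tfrac1{50})\omega_t.$$
For $i\notin Z_t$, (4) gives $a_i+\mu\le\theta_{t,i}$, where $a=\theta_{t-1}+2\theta_t+\theta_{t+1}+\bar\xi_t$. Hence
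$$\theta_{t-1,i}+\lambda_t^2\mathbf 1^\top\theta_{t-1}\le|\bar\xi_{t,i}|+\omega_t/6\qquad(i\notin Z_t).\tag{7}$$

If $t-1$ is full, split $\theta_{t-1}=\theta'+\theta''$ into its parts outside and inside $Z_t$. Multiply (7) by $\theta'_i$, sum over $i$, and apply (2). This yields
$$\|A_t\theta'\|^2\le(\tfrac1{50}+\tfrac16)\|A_t\theta'\|.$$
Thus $\|A_t\theta'\|\le1/5$ and $\|A_t\theta''\|\ge0.77$. On the other hand,
$$\|A_t\theta''\|^2\le\delta^2|Z_t|(1+\lambda_1^2b)\le\tfrac{257}{256}\,\delta^2|Z_t|.$$
Therefore $\delta^2|Z_t|\ge1/2$.

If $t-1$ is not full, then (7) gives $|\bar\xi_{t,i}|\ge\delta/2$ for $i\in Z_{t-1}\setminus Z_t$. Therefore $\delta^2|Z_t|\ge\delta^2|Z_{t-1}|-4\|\bar\xi_t\|^2$.

If $L$ is full, then $\|\theta_L\|=\|A_{L+1}\theta_L\|\ge0.97$. Otherwise, we apply the two estimates starting from the last full index and obtain $\|\theta_L\|^2\ge\delta^2|Z_L|\ge\frac12-16\cdot10^{-4}>\frac49$.

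*Step 2: $\|\widetilde\Psi(y_{L+1})_+\|\ge\sqrt3/2$.* Write $y=y_{L+1}$, so that $\|y-\theta_L\|\le0.01$. Under the probabilities $\Psi(y)_R^2$, the size $|R|$ is a sum of independent Bernoulli variables with mean $m=\sum_iy_i^2/(\delta^2+y_i^2)$.

The map $p\mapsto\delta p/\sqrt{\delta^2+p^2}$ is $1$-Lipschitz and lies between $p/\sqrt2$ and $p$ on $[0,\delta]$. Since $2/3\le\|\theta_L\|\le1$, we get $0.46\le\delta\sqrt m\le1.01$, and so $0.21b\le m\le1.03b$.

By Chebyshev's inequality and $b\ge256$, we have $\big||R|-m\big|\le0.4m$ with probability at least $3/4$. Every such $R$ satisfies $b/8\le|R|\le2b$. Each of these sets appears in $\widetilde\Psi$ with both signs, which proves the claim.

*Step 3: the record reaches $s_J$.* The equation for $s_0$ gives $\|\hat s_0\|\le2$, so $\nabla_{s_0}\varphi=\eta\widetilde\Psi(y)$. Let $e_j$ be the part of $e$ in the block $s_j$. Coordinatewise,
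$$\hat s_0\ge\eta\widetilde\Psi(y)+e_0,\qquad\hat s_j\ge\tfrac12u_{j-1}+e_j\quad(1\le j\le J).$$
Thus $\|(\hat s_0+\hat s_1)_+\|\ge\eta\sqrt3/2-\eta/4\ge\eta/2$, and (5) gives $\|u_0\|=1$. If $\|u_{j-1}\|=1$ and $j<J$, then $\|(\hat s_j+\hat s_{j+1})_+\|\ge1/2-\eta/4$, so $\|u_j\|=1$. Finally $\|(s_J)_+\|\ge1/2-\eta/8>1/3$, which is a contradiction. ∎

### B. Proof of Lemma 2

*Smoothness.* Let $G$ have a $\Lambda_0$-Lipschitz gradient and vanish outside the ball of radius $B$. Then $\|\nabla G\|=O(\Lambda_0B)$ and $|G|=O(\Lambda_0B^2)$. For $\rho>0$ and $X'=X/\rho$,
$$\nabla_X\widehat G=\rho\nabla G(X'),\qquad\partial_\rho\widehat G=\rho\big(2G(X')-\langle\nabla G(X'),X'\rangle\big).\tag{8}$$
Both expressions are $O(\Lambda_0B^2\rho)$, and their derivatives are $O(\Lambda_0B^2)$ almost everywhere. Hence $\nabla\widehat G$ is $O(\Lambda_0B^2)$-Lipschitz, including across $\rho=0$. By Lemma 1 we may take $\Lambda_0=O(B\sqrt b)$.

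The function $h_i$ is continuously differentiable. Fix the signs of all the $r_v$. Only nodes with $\rho_v>0$ contribute a term $\widehat G$. On their coordinates, the map $r^{(t)}\mapsto(\rho_v)_{|v|=t}$ has first and second derivatives of norm $O(1)$ and takes values in the unit ball.

Different cells have disjoint arguments $(\rho_v,X_v)$, and by (8) the $\rho$-gradient of each layer has norm $O(\Lambda_0B^2)$. The chain rule shows that $\nabla h_i$ is $O(B^3\sqrt b+L)$-Lipschitz on each sign region. By continuity, this holds everywhere.

*Values.* Clearly $h(0)=0$. The quadratic terms include $\frac12\|r^{(t)}\|^2$ for each $t$, and $\sigma_t-\frac18\le\|r^{(t)}\|$. Therefore
$$h\ge-T\big(200L+\tfrac12(2^{15}L)^2\big).$$
Also, $h-\sum_vq(X_v)$ has a bounded gradient and $\langle\nabla q(X),X\rangle\ge\|X\|^2$. This gives the constant $H$.

*Gradient.* We can write
$$\nabla_{X_v}h=\nabla q(X_v)-\rho_v\nabla G_{\mathcal D_v}(X_v/\rho_v)-f_v,\tag{9}$$
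where the middle term is absent if $\rho_v\le0$. The vector $f_v$ is supported on the coordinates $r_{v'}>0$ of the children of $v$. For such a child at depth $t$, its entry is
$$2^{15}L\rho_{v'}+\frac1{\sigma_t}\Big(p_{v'}-\rho_{v'}\sum_{|u|=t}\rho_up_u\Big).$$
Here $p_u=\partial_\rho\widehat G_{\mathcal D_u}(\rho_u,X_u)$ for $|u|<T$, and $p_u=0$ at depth $T$. By (8) and Lemma 1, $|p_u|\le1400L(\rho_u)_+$. The second term thus has absolute value at most $22400L\rho_{v'}$, and so $f_v\ge0$.

Suppose $\|\nabla h\|<\eta/16$. We prove by induction that $\sum_{|v|=t}(\rho_v)_+^2\ge1/2$ for all $t\le T$. This holds for $t=0$.

Call a node of depth $t<T$ *good* if $\rho_v>0$ and $\|\nabla_{X_v}h\|\le\eta\rho_v/8$. The remaining nodes with $\rho_v>0$ satisfy $\sum\rho_v^2\le64\|\nabla h\|^2/\eta^2\le1/4$. The good nodes therefore satisfy $\sum\rho_v^2\ge1/4$.

For each good node, divide (9) by $\rho_v$ and apply Lemma 1(3) to $X_v/\rho_v$. Summing gives $\|r^{(t+1)}_+\|^2\ge1/36>1/64$, which proves the induction step. In particular, $r^{(T)}\ne0$. ∎

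### C. Proof of Lemma 3

Call the step from $v$ to its child with label $(R,\pm)$ *fast* if $R\subseteq S\setminus\mathcal D_v$. Let $\kappa(v)$ count the steps on the path to $v$ that are not fast. We define the subspaces cell by cell.

- In $\mathcal E_k$, the vector $X_v$ is arbitrary if $\kappa(v)<2k$, lies in $\mathcal X(S\setminus\mathcal D_v)$ if $\kappa(v)=2k$, and is zero otherwise.
- In $\mathcal W_{k,i}$, the vector $X_v$ is arbitrary if $\kappa(v)<2k-1$, lies in $\mathcal X(\{i\})$ if $\kappa(v)=2k-1$, and is zero otherwise.

The required inclusions are immediate. Every label available in $\mathcal X(S\setminus\mathcal D_v)$ gives a fast step, and $\mathcal X(\{i\})$ has no available labels. Hence $\rho_v\ne0$ implies $\kappa(v)\le2k$ on $\mathcal E_k$, and $\kappa(v)\le2k-1$ on $\mathcal W_{k,i}$.

Now consider the analogue of (9) for $h_i$. The term $\nabla q$ rescales each block, so it stays in the subspace. The middle term stays in the subspace by Lemma 1(2). The last term is supported on coordinates with $r_{v'}>0$, and their coordinate axes belong to the subspace. This proves properties 1 and 2.

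Among any $\ell$ consecutive steps of a path, the fast steps have pairwise disjoint sets $R\subseteq S$. Each has size at least $b/8$, so there are at most $8V/b$ of them. Since $\ell\ge P/(8b)\ge128V/b$ and $V/b\le K$, a path of length $T$ has at most
$$(T/\ell+1)\,8V/b\le T/16+8K$$
fast steps. For $T=11K$, every node of depth $T$ thus has $\kappa(v)>2K$. This proves property 3. ∎

### D. Reduction to Randomized Algorithms

Let $d_0$ be the dimension of $\mathbf X$ and put $\epsilon_0=\eta/16$. By Lemma 2, choose $\Lambda,\Gamma\ge1$ such that each $\nabla h_i$ is $\Lambda$-Lipschitz, $h\ge-\Gamma$, and
$$\Lambda\Gamma=O(K\sqrt b\,L^{7/2})=O\big((K+\sqrt{KV})\log^7(V+2)\big).\tag{10}$$

*The losses.* The function $g_i=h_i-\frac12\|\cdot\|^2$ has the same invariant subspaces as $h_i$. Apply Lemma 4 (Appendix D) to $g_i$ with tolerance $\epsilon_0/4$, using all of its invariant subspaces supplied by Lemma 3 over all $S$. We obtain functions $\tilde g_i$ with $4\Lambda$-Lipschitz gradients. They have a common flatness radius $\tau$, which we take to be at most $\epsilon_0/(4\Lambda)$.

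Let $U\in\mathbb R^{d\times d_0}$ be a uniformly random matrix with orthonormal columns. Put
$$H_i(w)=\tilde g_i(U^\top w)+\tfrac12\|w\|^2,\qquad\bar H=\sum_i\pi_iH_i.$$
By Lemma 2, there is a radius $R_0\ge1$, independent of $d$ and $U$, such that for $\|w\|\ge R_0$,
$$|H_i(w)|\le3\Lambda\|w\|^2,\qquad\|\nabla H_i(w)\|\le6\Lambda\|w\|,\qquad\langle\nabla\bar H(w),w\rangle\ge\tfrac12\|w\|^2.$$
With $\bar\chi(w)=\chi(\|w\|/(2R_0))$, give each MD $n$ of type $i$ the loss
$$F_n(w)=\bar\chi(w)H_i(w)+(1-\bar\chi(w))\,3\Lambda\|w\|^2.$$
By the product rule, these losses are $\Lambda_1$-smooth with $\Lambda_1=O(\Lambda)$. Also $F(0)-\inf F\le2\Gamma$. Since $\bar\chi$ is radially nonincreasing, we have $\langle\nabla F(w),w\rangle\ge\frac12\|w\|^2$ for $\|w\|\ge R_0$. Hence $\|\nabla F(w)\|\ge1/2$ there.

All the $F_n$ coincide outside a ball, so their gradients differ by a bounded amount. This gives the dissimilarity property stated in Section II-C.

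*Ideal runs.* For each $S$ with $|S|\le V$, define an ideal run of the algorithm. In round $k$, assign the subspace $\mathcal E_{k-1}$ to the edge and $\mathcal W_{k,i}$ to each MD of type $i$. A party with subspace $\mathcal W$ receives answers computed with $\tilde g_i(\Pi_{\mathcal W}U^\top w)$ in place of $\tilde g_i(U^\top w)$, where $\Pi_{\mathcal W}$ is the orthogonal projection. If the edge requests a type outside $S$, it stops and no further round is run. Assign $\mathcal E_K$ to the output.

Because the subspaces are nested, each query or output $w$ depends only on the seed and on $U\Pi_{\mathcal W}$, where $\mathcal W$ is its assigned subspace. Conditionally on these, $U$ maps each unit vector orthogonal to $\mathcal W$ to a uniform unit vector in a space of dimension at least $d-d_0$. By Markov's inequality,
$$\Pr\big[\|w\|\le2R_0\text{ and }\operatorname{dist}(U^\top w,\mathcal W)\ge\tau\big]\le\frac{4R_0^2d_0}{(d-d_0)\tau^2}.$$
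Over all $S$ there are at most $2^P((N+1)KQ+1)$ such events. For large enough $d$, none of them occurs with probability at least $1/2$.

*The real run.* Suppose none of these events occurs, and let $S$ be the set of types requested in the real run. At every query of the ideal run for $S$, either $\|w\|>2R_0$ or the flatness property applies. In both cases the ideal and real answers agree. By induction over the queries, the two runs coincide.

If $\|\widehat w\|\ge R_0$, then $\|\nabla F(\widehat w)\|\ge1/2$. Otherwise, $x=U^\top\widehat w$ is within $\tau$ of $\mathcal E_K$, and Lemmas 2 and 3 give
$$\|\nabla F(\widehat w)\|\ge\|U^\top\nabla F(\widehat w)\|\ge\|\nabla h(x)\|-\epsilon_0/4\ge\epsilon_0/2.$$
Averaging over $U$, we find a fixed $U$ for which $\mathbb E\|\nabla F(\widehat w)\|^2\ge\epsilon_0^2/8$.

*Scaling.* The same argument applies to the losses $(\beta s^2/\Lambda_1)F_n(w/s)$ with $s^2=\Lambda_1\Delta/(2\beta\Gamma)$, because this rescaling does not depend on $U$. These losses satisfy Assumption 1. Their expected squared gradient norm at the output is at least $\epsilon_0^2\beta\Delta/(16\Lambda_1\Gamma)$. Together with (10), this proves (1). ∎

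## Appendix B: Proof of Proposition 1

Let $K'=\lfloor K/2\rfloor$, $m=\lfloor V/K'\rfloor$ and $\alpha=1/(2\beta\sqrt{m+1})$. Starting from the origin, run $K'$ epochs of two rounds each.

In the first round of an epoch, the MDs report their gradients at the current model $w_0$, which gives $g_0=\nabla F(w_0)$. In the second round, one ES requests $m$ independent uniformly random MDs $n_1,\dots,n_m$. It computes
$$w_{j+1}=w_j-\alpha g_j\quad(0\le j\le m),\qquad g_j=g_{j-1}+\nabla F_{n_j}(w_j)-\nabla F_{n_j}(w_{j-1})\quad(1\le j\le m).$$
The next epoch starts at $w_{m+1}$.

The errors $g_j-\nabla F(w_j)$ form a martingale, so
$$\mathbb E\|g_j-\nabla F(w_j)\|^2\le\alpha^2\beta^2\sum_{l<j}\mathbb E\|g_l\|^2.$$
Smoothness gives
$$F(w_{j+1})\le F(w_j)-\frac\alpha2\|\nabla F(w_j)\|^2-\frac\alpha2(1-\alpha\beta)\|g_j\|^2+\frac\alpha2\|g_j-\nabla F(w_j)\|^2.$$
Since $\alpha\beta+m\alpha^2\beta^2\le1$, the last two terms have nonpositive expected sum over an epoch. Let $\widehat w$ be uniform among the points $w_0,\dots,w_m$ of all epochs. Telescoping yields
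$$\mathbb E\|\nabla F(\widehat w)\|^2\le\frac{4\beta\Delta}{K'\sqrt{m+1}}.$$
Finally, $K'\ge K/3$, so $K'\sqrt{m+1}\ge\max\{K',\sqrt{K'V}\}\ge(K+\sqrt{KV})/6$. ∎

## Appendix C: Proof of Corollary 1

Every algorithm has latency at least $\tau_r$. It also satisfies
$$\tau_rK+\tau_oV\ge\max\{\tau_rK,\ 2\sqrt{\tau_r\tau_oKV}\}\ge\tfrac12\bar\tau(K+\sqrt{KV}).$$
If $V\ge Y^2$, then $\sqrt{KV}\ge Y$. Otherwise $N\ge1024(V+1)$, and Theorem 1 gives $K+\sqrt{KV}\ge cY/\log^7(Y^2+2)$. This proves the lower bound.

For the upper bound, apply Proposition 1. If $\tau_o\ge\tau_r$, take $K=\lceil24Y\rceil$ and $V=0$. Otherwise take
$$K=\max\big\{2,\big\lceil24Y\sqrt{\tau_o/\tau_r}\,\big\rceil\big\},\qquad V=\lceil(24Y)^2/K\rceil.$$
In both cases $K+\sqrt{KV}\ge24Y$, and the latency is at most $3\tau_r+48\bar\tau Y$. ∎

## Appendix D: Flattening Around Invariant Subspaces

**Lemma 4.** *Let $g:\mathbb R^{d_0}\to\mathbb R$ have a $\Lambda$-Lipschitz gradient, let $\mathfrak W$ be a finite family of invariant subspaces for $g$, and let $\xi>0$. There are $\tau>0$ and a function $\tilde g$ with a $2\Lambda$-Lipschitz gradient such that $|\tilde g-g|\le\xi$, $\|\nabla\tilde g-\nabla g\|\le\xi$, and*
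$$\tilde g(x)=\tilde g(\Pi_{\mathcal W}x)\qquad\text{whenever }\mathcal W\in\mathfrak W\text{ and }\operatorname{dist}(x,\mathcal W)<\tau.$$

*Proof.* We call the last property *flatness* around $\mathcal W$. Intersections of invariant subspaces are invariant, so we may assume that $\mathfrak W$ is closed under intersection. We process its members in order of nondecreasing dimension. We maintain a function $f$, with a $\Lambda_f$-Lipschitz gradient, for which every member is invariant and which is flat around every processed member.

Let $\mathcal W$ be the next member. Write $\Pi=\Pi_{\mathcal W}$, $\varrho(x)=\operatorname{dist}(x,\mathcal W)$ and $e=f-f\circ\Pi$. Invariance gives $\nabla e(x)=\nabla f(x)-\nabla f(\Pi x)$, and hence
$$\|\nabla e\|\le\Lambda_f\varrho,\qquad|e|\le\Lambda_f\varrho^2/2.$$

We use a standard logarithmic cutoff. For any $\tau',\iota\in(0,1)$, there is a smooth function $\phi:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\tau',\infty)$, and satisfies $|s\phi'(s)|,|s^2\phi''(s)|\le\iota$. A sufficiently slowly varying function of $\log s$ has these properties. Set
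$$f^+=f-\phi(\varrho)e.$$
This function is flat around $\mathcal W$. Its values and gradients differ from those of $f$ by at most $2\Lambda_f\tau'$. Almost everywhere, its Hessian equals $(1-\phi)\nabla^2f+\phi\nabla^2(f\circ\Pi)$ plus terms of norm at most $3\iota\Lambda_f$. Hence $\nabla f^+$ is $(1+3\iota)\Lambda_f$-Lipschitz.

It remains to check every other member $\mathcal W'$.

If $\mathcal W\subsetneq\mathcal W'$, then $\mathcal W'$ has not been processed. For $x\in\mathcal W'$, the gradient $\nabla f^+(x)$ is a linear combination of $\nabla f(x)$, $\nabla f(\Pi x)$ and $x-\Pi x$. All three lie in $\mathcal W'$, so $\mathcal W'$ remains invariant.

If $\mathcal W\not\subseteq\mathcal W'$, then $\mathcal Z=\mathcal W\cap\mathcal W'$ has already been processed. For small enough $\tau'$, every point $x$ within $\tau'$ of both $\mathcal W$ and $\mathcal W'$ lies in the flat neighborhood of $\mathcal Z$. At such a point, $f(x)=f(\Pi_{\mathcal Z}x)=f(\Pi x)$, so $e(x)=0$. Thus $f^+=f$ within distance $\tau'$ of $\mathcal W'$. This preserves invariance, and it preserves flatness with a possibly smaller radius.

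There are finitely many steps. Choosing $\iota$ and $\tau'$ small enough at each step gives all the stated bounds. ∎
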